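# Strong stability and strong regularity criteria for semi-infinite problems with splitting active indices

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stationary points of inequality constrained semi-infinite problems with $C^2$ data and a compact, locally polyhedral index set, under the extended Mangasarian–Fromovitz condition. The reduction ansatz is not assumed. We give necessary and sufficient conditions for Kojima's strong stability and for strong regularity, that is, uniqueness and Lipschitz dependence of the point and its multiplier measure. The conditions use only first and second derivatives at the point. They are stated through copositive quadratic programs which describe how an active index can split, and they show that a saddle point can be strongly stable when the reduction ansatz fails. We also prove that the directions of splitting are linearly independent for generic lower level Hessians, and we compute the one-sided derivative of a strongly regular point.

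**Keywords** Semi-Infinite Programming (SIP), strong stability, strong regularity, reduction ansatz, copositive matrix.

**AMS 2010 subject classifications** 90C34, 90C31, 90C20, 49K40.

## 1. Introduction

Semi-infinite Programming (SIP) is concerned with problems of the form
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x,t)\le 0\quad \forall t\in T.\tag{1}$$
A basic question is whether a stationary point persists, remains unique and moves in a Lipschitz way when $f$ and $g$ are perturbed.

For finite $T$ the answer is classical. Under the Mangasarian–Fromovitz condition, Kojima [8] proved that a stationary point is *strongly stable* in exactly two cases. Either the active gradients are independent and certain restricted Hessians of the Lagrangian are nonsingular with a common index, or a strong second order condition holds for every multiplier. The first case is Robinson's *strong regularity* [11]; see also [4, 7].

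For infinite $T$, the usual tool is the *reduction ansatz* [6]. Each active index is required to be a strongly stable solution of the lower level problem $\max_{t\in T}g(x,t)$, so that it follows $x$ along one branch. Rückmann [12] extended Kojima's theorem under this assumption, and his criteria are used in the analysis of algorithms [13]. He also treated points where the ansatz fails. His criterion there is, as we recall it, a positive definiteness condition which admits only local minimizers (see also [15]). We could not recheck the original statement, and no proof below uses it. For minimizers, Lipschitz estimates at the reference parameter and directional derivatives are available without the ansatz [2, 14].

Our starting point is the paper of Kostyukova, Tchemisova and Kurdina [9]. It studies an auxiliary problem of parametric SIP whose lower level is a quadratic program with a copositive matrix on a polyhedral cone. Such a program can have several global minimizers, and then one active index splits into several. We show that iterating this program describes the splittings produced by $C^2$-small perturbations. Under the assumptions of Section 2, this gives three results.

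- Theorem 1 characterizes strong regularity and strong stability, for stationary points of any Morse index. We claim no novelty for its positive definite alternative (M). The new part is alternative (R), which allows the active indices to split. It is needed: Section 7 exhibits a strongly stable saddle point where the reduction ansatz fails.
- Theorem 2 shows that the directions of splitting are independent for an open dense set of lower level Hessians. In contrast, the reduction ansatz fails on an open set of Hessians as soon as two lower level constraints are weakly active.
- Theorem 3 shows that a strongly regular point has a one-sided derivative along every $C^2$ family of problems. This derivative is the unique stationary point of a problem of the type considered in [9].

Section 2 states the problem and Section 3 the criteria, which are proved in Section 4. Sections 5 and 6 treat genericity and differentiability. Section 7 gives examples and Section 8 concludes. Two propositions on the lower level problem are proved in the Appendix.

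## 2. Problem statement

Denote problem (1) by $P=(f,g)$. For a feasible $x$, let $T_a(x)=\{t\in T: g(x,t)=0\}$. The point $x$ is *stationary* if it has a *multiplier*, that is, a finite measure $\mu\ge0$ on $T_a(x)$ with
$$\nabla f(x)+\int\nabla_x g(x,t)\,d\mu(t)=0 .$$
We suppose that

1) $f$ and $g$ are of class $C^2$ on $\mathbb R^n$ and $\mathbb R^n\times\mathbb R^p$;

2) $T\subset\mathbb R^p$ is compact, and near each $t\in T$ there are $C^2$ coordinates $\tau$, centered at $t$, in which $T$ coincides with a polyhedral cone $C_t$;

3) $x=0$ is stationary, and there is $h$ with $\nabla_xg(0,t)^Th<0$ for all $t\in T_a(0)$.

Assumption 2) covers polytopes, compact sets defined by $C^2$ constraints with independent active gradients, and finite disjoint unions of these. All local computations are made in the coordinates $\tau$.

Assumption 3) is the extended Mangasarian–Fromovitz condition; on its necessity for strong stability see [5]. It has three standard consequences for nearby problems and points. Multipliers have uniformly bounded mass. Local minimizers are stationary. Problems tending to $P$ have feasible points tending to $0$. Also, by Carathéodory's theorem, a stationary point has a multiplier with at most $n$ atoms and independent gradients at these atoms.

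Let $\|\cdot\|_j$ be the $C^j$ norm on a fixed compact convex neighborhood of $\{0\}\times T$. Closeness and convergence of problems always refer to $\|\cdot\|_2$. Measures are compared in the Kantorovich–Rubinstein norm
$$\|\mu\|_*=\sup\Big\{\int\psi\,d\mu:\ \psi\in C^1(\mathbb R^p),\ |\psi|\le1,\ |\nabla\psi|\le1\Big\}.$$
We write $B_\delta$ for the closed ball of radius $\delta$ about $0$, and $X[h]=h^TXh$. The *index* of a quadratic form is the number of its negative eigenvalues.

**Definition 1.** The point $0$ is *strongly stable* if there is $\delta_*>0$ such that every $P'$ close to $P$ has exactly one stationary point $x'$ in $B_{\delta_*}$, and $x'\to0$ as $P'\to P$. It is *strongly regular* if, in addition, $x'$ has a unique multiplier $\mu'$ and there is $\kappa$ such that
$$|x'-x''|+\|\mu'-\mu''\|_*\le\kappa\|P'-P''\|_1\tag{2}$$
for all $P',P''$ close to $P$.

## 3. Splittings of active indices and the stability criteria

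For $t\in T_a(0)$ put, with all derivatives taken at $(0,t)$,
$$a_t=\nabla_xg,\quad w_t=-\nabla_\tau g,\quad A_t=\nabla^2_{x\tau}g,\quad D_t=-\nabla^2_{\tau\tau}g,\quad K_t=C_t\cap w_t^\perp .$$
Since $t$ maximizes $g(0,\cdot)$, the vector $w_t$ lies in the dual cone $C_t^*$, and $D_t$ is copositive on the *critical cone* $K_t$. The reduction ansatz requires $D_t$ to be positive definite on $\operatorname{span}K_t$.

Let $D$ be copositive on a polyhedral cone $K$, and put
$$q_u(z)=\tfrac12D[z]-u^Tz .$$
We write $T_K(z)$ for the tangent cone and $\operatorname{lin}K=K\cap(-K)$.

**Definition 2.** A *splitting* of $(K,D)$ consists of a list of cones, called *leaves*, and a list of vectors, called *edges*. It is obtained from the single leaf $K$ and no edges by finitely many steps of the following kind. Choose a leaf $K'$, a vector $u$, and distinct global minimizers $z_0,\dots,z_m$ ($m\ge0$) of $q_u$ on $K'$. Replace $K'$ by the cones
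$$K'(z_i)=T_{K'}(z_i)\cap(Dz_i-u)^\perp,\qquad i=0,\dots,m,$$
and add the edges $z_i-z_0$, $i=1,\dots,m$. A splitting of an active index $t$ is a splitting of $(K_t,D_t)$.

The matrix $D$ is copositive on every leaf, and $\operatorname{lin}K'(z_i)\supset\operatorname{lin}K'$. If $D[z]=0$ for some $z\ne0$ in a leaf, then $0,z,2z$ minimize $q_0$ on that leaf. Hence:
$$\text{if all splittings have independent edges, then } D \text{ is strictly copositive on every leaf.}\tag{3}$$

A *pattern* $\pi$ consists of

- a finite set $J\subset T_a(0)$ and a multiplier $\mu$ supported in $J$;
- a splitting of each $t\in J$;
- weights $y_\ell\ge0$ on the leaves $K_\ell$ of that splitting, with sum $\mu(\{t\})$.

The *vectors* of $\pi$ are $a_t$, $t\in J$, and $A_td$, where $d$ runs over the edges of the splitting of $t$. Let $S_\pi$ be the orthogonal complement of their span. Put $L_\ell=\operatorname{lin}K_\ell$ and $H_\mu=\nabla^2f(0)+\int\nabla^2_{xx}g(0,t)\,d\mu$. On $S_\pi$ define
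$$Q_\pi(h)=H_\mu[h]+\sum_{\ell:\,y_\ell>0}y_\ell\sup_{\tau\in L_\ell}\big(2h^TA_t\tau-D_t[\tau]\big),\tag{4}$$
where $t$ is the index to which the leaf $\ell$ belongs. For the pattern with $J=\operatorname{supp}\mu$ and no steps we write $S_\mu$, $Q_\mu$. Consider two conditions.

**(R)** The vectors of every pattern are linearly independent, and the forms $Q_\pi$ on $S_\pi$ are all nonsingular and have the same index.

**(M)** For every finitely supported multiplier $\mu$, we have $Q_\mu(h)>0$ for all $h\in S_\mu\setminus\{0\}$. The value $+\infty$ is allowed.

By (3), the independence in (R) makes $D_t$ positive definite on each $L_\ell$, so that (4) is an ordinary quadratic form.

**Theorem 1**
*Let assumptions 1)–3) hold.*

*(a) The following are equivalent: $0$ is strongly regular; $0$ is strongly stable and the stationary points $x'$ of all nearby problems have unique multipliers; condition (R) holds.*

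*(b) The point $0$ is strongly stable if and only if (R) or (M) holds.*

We make two remarks.

1. Only finitely many cones can occur as leaves, and more than $n$ vectors are dependent. So it suffices to examine splittings with a bounded number of steps. For a fixed finite active set and fixed cones $K_t$, condition (R) is therefore semialgebraic in the first and second derivatives.

2. Suppose $D_t$ is positive semidefinite on $\operatorname{span}K_t$. This is automatic if $T$ is an interval or a manifold with boundary. If $D_t$ is singular there, take $u=D_tz$ with $z$ in the relative interior of $K_t$. The minimizers of $q_u$ then contain a segment, and (R) fails. Thus (R) goes beyond the reduction ansatz only at corners of $T$.

## 4. Proof of the stability criteria

### 4.1. Auxiliary results

The first proposition says that every pattern is produced by small perturbations. The second says that small perturbations produce nothing else. Both are proved in the Appendix.

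**Proposition 1**
*For every pattern $\pi$ there are problems $P'$, arbitrarily close to $P$, for which $0$ is stationary and the following hold.*

*(i) The active indices $t_\ell$ correspond one-to-one to the leaves. The critical cone at $t_\ell$ is $L_\ell$. The matrices $\nabla^2f$, $\nabla^2_{xx}g$ and $A_t$ are unchanged, and $D_t$ is replaced by $D_t+\eta I$ with $\eta>0$ arbitrarily small.*

*(ii) The active gradients and the vectors of $\pi$ are equal in number and have the same span.*

*(iii) There is a multiplier with positive weights arbitrarily close to $y_\ell$. If all $y_\ell$ are positive, these weights can be taken equal to $y_\ell$.*

**Proposition 2**
*Let $P^k\to P$, let $x^k\to0$ be feasible for $P^k$, and let $\tau_1^k,\dots,\tau_m^k$ be distinct active indices of $x^k$ converging to $t$. Along a subsequence, there is a splitting of $t$ with $m$ leaves such that:*

*(i) the $\ell$-th leaf is the span of the face of $C_t$ containing $\tau_\ell^k$ in its relative interior;*

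*(ii) each edge has the form $d=\lim(\tau^k_\ell-\tau^k_{\ell'})/\rho_d^k$ with $\rho_d^k>0$, and the corresponding pairs $\{\ell,\ell'\}$ form a spanning tree on $\{1,\dots,m\}$.*

Next we replace the constrained problem by its Moreau envelope, as in [10]. Let $P'$ be close to $P$ and let $x$ be feasible and close to $0$. Suppose that $\mu\ge0$ is carried by the active set and that $\xi=\nabla f'(x)+\int\nabla_xg'\,d\mu$ satisfies $|\xi|\le1$. By 3), the Hessian of $f'+\int g'd\mu$ is bounded by a uniform constant $\Lambda>0$. Hence, for a fixed $\delta_1>0$,
$$f'(\tilde x)\ge f'(x)+\xi^T(\tilde x-x)-\tfrac\Lambda2|\tilde x-x|^2\quad\text{for all feasible }\tilde x\in B_{\delta_1}.\tag{5}$$
Put $c=1/(2\Lambda)$ and
$$\Theta_{P'}(v)=\min\Big\{f'(x)+\tfrac1{2c}|x-v|^2:\ x\in B_{\delta_1}\text{ feasible for }P'\Big\}.$$

By (5), for $(P',v)=(P,0)$ the only minimizer is $0$. By 3), the minimizers tend to $0$ as $(P',v)\to(P,0)$, and they satisfy the multiplier rule with $\xi=(v-x)/c$. Adding (5) for two such points gives $|x-\tilde x|\le2|v-\tilde v|$. So, near $(P,0)$, the minimizer $\hat x(v)$ is unique, and
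$$\nabla\Theta_{P'}(v)=(v-\hat x(v))/c$$
is uniformly Lipschitz in $v$ and jointly continuous in $(P',v)$. By (5) again, the critical points of $\Theta_{P'}$ near $0$ are exactly the stationary points of $P'$.

Suppose that the multiplier at $\hat x(v)$ has finitely many atoms $t_\ell$, with weights $y_\ell$ and independent gradients. Suppose also that $-\nabla^2_{\tau\tau}g'$ is positive definite on the span $L_\ell$ of the face containing $t_\ell$ in its relative interior. The stationary point $t_\ell(x)$ of $g'(x,\cdot)$ on this face is then locally $C^1$, and $G_\ell(x)=g'(x,t_\ell(x))$ is $C^2$.

Let $Q$ be the Hessian of $f'+\sum y_\ell G_\ell$, considered on $S=\{h:\nabla G_\ell^Th=0\ \forall\ell\}$. It is given by formula (4) with the derivatives of $P'$, and $Q\succeq-\Lambda I$. Hence the system
$$\nabla f'(x)+\sum_\ell y_\ell\nabla G_\ell(x)=(v-x)/c,\qquad G_\ell(x)=0\quad\forall\ell\tag{6}$$
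has a locally unique $C^1$ branch of solutions. Along it, the derivative of $(v-x)/c$ with respect to $v$ is the matrix $Q^c$ defined by
$$Q^c[e]=\min_{h\in S}\big(Q(h)+|h-e|^2/c\big).$$
The eigenvalues of $Q^c$ are $1/c$ on $S^\perp$, and $\lambda/(1+c\lambda)$ for the eigenvalues $\lambda$ of $Q$ on $S$. So $Q^c$ and $Q$ have the same index and nullity.

Call a stationary point *reducible* if its active set is finite, the active gradients are independent, all weights are positive, and each critical cone is a subspace on which $-\nabla^2_{\tau\tau}g'$ is positive definite. Near such a point the feasible set is $\{G_\ell\le0\ \forall\ell\}$, and $\hat x$ coincides with the branch (6). Thus $\Theta_{P'}$ is $C^2$ there, with Hessian $Q^c$.

### 4.2. Necessity

Let $0$ be strongly stable.

*Step 1. There is a number $\iota$ such that, whenever $0$ is a reducible stationary point of a problem close to $P$, its form $Q$ is nonsingular with index $\iota$.*

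Choose a small $\delta$ and a convex neighborhood of $P$ in which every problem has exactly one stationary point in $B_\delta$, lying in the interior. This point is the only complete trajectory of $\dot v=-\nabla\Theta_{P'}(v)$ contained in $B_\delta$. So $B_\delta$ is an isolating neighborhood for all these flows.

We use two facts from [3]. The Conley index is constant in a continuous family of flows with a common isolating neighborhood. The index of a hyperbolic rest point with $j$ unstable directions is the pointed $j$-sphere. It follows that all nonsingular forms $Q$ have one index $\iota$. A singular $Q$ is impossible, since adding $\pm\eta|x|^2$ to the cost would give two different indices.

*Step 2. If the vectors of all patterns are independent, then (R) holds.*

The problems of Proposition 1 are reducible at $0$. Their forms act on $S_\pi$ and, by (3), converge to $Q_\pi$. Add $\pm\frac\eta2|x|^2$ to their costs. Step 1 shows that $Q_\pi\pm\eta I$ has index $\iota$ for all small $\eta>0$. Hence $Q_\pi$ is nonsingular with index $\iota$.

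*Step 3. If some pattern has dependent vectors, then multipliers are not unique for some nearby problems, and (M) holds.*

Proposition 1 gives $P'$ with dependent active gradients $a_\ell$ and a multiplier with positive weights. This multiplier is not unique.

We show that $\iota=0$, adapting an argument of Kojima [8]. Take a multiplier of $P'$ whose atoms have independent gradients. Enlarge its support to a maximal set $\mathcal I$ with independent gradients, and choose an active $\ell_0\notin\mathcal I$. Subtract small bumps from $g'$ to make the indices outside $\mathcal I$ inactive. Add a small linear term to $f'$ to make the weights on $\mathcal I$ positive. We obtain a reducible point whose form $Q$ on $S$ is nonsingular with index $\iota$.

If $\iota>0$, let $e\in S$ be an eigenvector of $Q$ with a negative eigenvalue. Repeat the construction, but keep $\ell_0$ active and add $\eta\chi(t)e^Tx$ to $g'$, where the cutoff $\chi$ equals $1$ near $t_{\ell_0}$ and vanishes near the other active indices. Give $\ell_0$ a small positive weight, and correct $f'$ by a linear term. The new point is reducible. Its subspace is $S\cap e^\perp$, since $a_{\ell_0}\in S^\perp$. Its form is arbitrarily close to the restriction of $Q$, which is nonsingular with index $\iota-1$. This contradicts Step 1, so $\iota=0$.

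Now suppose that $Q_\mu(h)\le0$ for some finitely supported $\mu$ and $h\in S_\mu\setminus\{0\}$. The multipliers $\nu$ supported in $\operatorname{supp}\mu$ form a polytope, on which $Q_\nu(h)$ is finite and affine. So $Q_\nu(h)\le0$ at some vertex $\nu$, and the atoms of a vertex have independent gradients. Proposition 1, applied to $\nu$ with no steps, gives a reducible point with $Q(h)\le Q_\nu(h)\le0$. This contradicts $\iota=0$.

Steps 2 and 3 prove all the necessity statements of Theorem 1.

### 4.3. Sufficiency of (M)

We claim that, for some $\delta>0$ and all $P'$ close to $P$, every stationary point in $B_\delta$ is the strict minimizer of $P'$ on $B_\delta$.

Otherwise there are $P^k\to P$, stationary points $x^k\to0$ with multipliers $\sum_{i\le n}y_i^k\delta_{t_i^k}$, and feasible points $x^k+s_kh^k$ such that
$$s_k\downarrow0,\qquad|h^k|=1,\qquad f^k(x^k+s_kh^k)\le f^k(x^k).$$
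Pass to limits $h$, $t_i$, $y_i$. Then $\mu=\sum y_i\delta_{t_i}$ is a multiplier for $P$. We have $\nabla f(0)^Th\le0$ and $a_{t_i}^Th\le0$, so the multiplier rule gives $h\in S_\mu$.

Take any $\tau_i\in\operatorname{lin}K_{t_i}=\operatorname{lin}C_{t_i}$. The points $t_i^k\pm s\tau_i$ lie in $T$ for small $s$, so $\nabla_\tau g^k(x^k,t_i^k)^T\tau_i=0$. Expand to second order the inequalities
$$g^k(x^k+s_kh^k,\,t_i^k+s_k\tau_i)\le0,$$
multiply them by $y_i^k$, and add the expansion of the cost inequality. The first order terms cancel, and in the limit
$$H_\mu[h]+\sum_iy_i\big(2h^TA_{t_i}\tau_i-D_{t_i}[\tau_i]\big)\le0 .$$
Thus $Q_\mu(h)\le0$, contrary to (M).

The claim gives uniqueness. It also shows that $0$ is the strict minimizer of $P$ on $B_\delta$. By 3), the minimizers of $P'$ on $B_\delta$ tend to $0$, and so they are stationary. Hence $0$ is strongly stable.

### 4.4. Sufficiency of (R)

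Under (R), the set $T_a(0)$ is finite, its gradients are independent, and the multiplier $\mu$ is unique. Let $\iota$ be the common index.

*Step 1. Active sets of nearby problems.* Take $P^k\to P$, feasible points $x^k\to0$, and sets of active indices of a fixed finite size. Pass to a subsequence, apply Proposition 2 at each limit index, and choose a root in each tree. Then
$$\nabla_xg^k(x^k,\tau^k_{\rm root})\to a_t,\qquad\frac{\nabla_xg^k(x^k,\tau^k_\ell)-\nabla_xg^k(x^k,\tau^k_{\ell'})}{\rho_d^k}\to A_td .\tag{7}$$
The limits are independent by (R). The left sides arise from the active gradients by an invertible linear transformation.

Arguing by contradiction, we obtain the following for all $P'$ close to $P$ and all feasible $x$ close to $0$. There are at most $n$ active indices, and their gradients are independent. Each of them lies in the relative interior of a face $F$ of some $C_t$ such that $D_t$ is positive definite on $\operatorname{span}F$. Since $g'(x,\cdot)$ is strictly concave on such a face near $t$, the relative interior of each face carries at most one active index.

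Call the set of faces carrying the atoms of a multiplier its *type*. There are finitely many types. Along solutions of one type, the atoms and the weights vary continuously, by strict concavity and by independence. So these solutions lie locally on one branch of (6).

Finally, suppose that $\mu^k\ge0$ is carried by the active set and $\nabla f^k+\int\nabla_xg^kd\mu^k\to0$. Then $\mu^k\to\mu$ weakly. Along a subsequence, the atoms of $\mu^k$ and their limiting weights define a pattern $\pi$. By (7) and Proposition 2(i), the associated subspaces and forms converge to $S_\pi$ and $Q_\pi$.

*Step 2. The Hessians of the envelope.* Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. Hence $\nabla^2\Theta_{P'}(v)=Q^c$ for almost every $v$, where $Q$ is the form associated with $\hat x(v)$.

Let $\mathcal H$ be the set of all limits of these matrices as $(P',v)\to(P,0)$. It is compact. By Step 1 it consists of matrices $Q_\pi^c$, which are nonsingular with index $\iota$.

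For every pattern, $S_\pi\subset S_\mu$ and $L_\ell\supset\operatorname{lin}K_t$. Therefore $Q_\pi^c\succeq Q_\mu^c$. Choose $\eta>0$ so small that $X_0=Q^c_\mu-\eta I$ is nonsingular with index $\iota$. Then $X-X_0\succ0$ for all $X\in\mathcal H$. We claim that also
$$(X-X_0)^{-1}+X_0^{-1}\succ0 .\tag{8}$$
To see this, compute in two ways the inertia of
$$\begin{pmatrix}X_0&I\\ I&-(X-X_0)^{-1}\end{pmatrix}.$$
The Schur complement of the lower diagonal block is $X$, so there are $n+\iota$ negative eigenvalues. The upper diagonal block has $\iota$ of them. Its Schur complement, which is minus the matrix in (8), must have the other $n$.

By compactness, there are $\gamma,\delta>0$ such that, for all $P'$ close to $P$ and almost everywhere in $B_\delta$,
$$\nabla^2\Theta_{P'}-X_0\succeq\gamma I,\qquad(\nabla^2\Theta_{P'}-X_0)^{-1}+X_0^{-1}\succeq\gamma I.\tag{9}$$

*Step 3. Existence and uniqueness.* By (9), the Lipschitz map $Y(v)=\nabla\Theta_{P'}(v)-X_0v$ is strongly monotone on $B_\delta$. So it is bi-Lipschitz, and its image contains the ball $B'$ of radius $\gamma\delta/2$ about $Y(0)$. On $B'$ consider
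$$\Phi(\omega)=Y^{-1}(\omega)+X_0^{-1}\omega=X_0^{-1}\nabla\Theta_{P'}\big(Y^{-1}(\omega)\big).$$
By the second inequality in (9), $\Phi$ is strongly monotone with modulus $\gamma$. Moreover, $\Phi(Y(0))=X_0^{-1}\nabla\Theta_{P'}(0)\to0$ as $P'\to P$.

Hence $\Phi$ has exactly one zero in $B'$, and its distance from $Y(0)$ tends to $0$. The set $Y^{-1}(B')$ contains a fixed ball about $0$. This proves strong stability. Multipliers are unique by Step 1.

*Step 4. The estimate (2).* Put $(e_f,e_g)=P''-P'$ and $P_s=P'+s(P''-P')$, $s\in[0,1]$. By uniqueness and compactness, the stationary point $x(s)$ is continuous and its multiplier $\mu(s)$ is weakly continuous.

On the set of parameters of one type, they satisfy (6) with zero in place of $(v-x)/c$. Denote derivatives by dots, and normalize them so that $\|P''-P'\|_1=1$. The linearized system is
$$Q\dot x+\sum_\ell\dot y_\ell a_\ell=O(1),\qquad a_\ell^T\dot x=-e_g(x,t_\ell),\qquad\dot t_\ell=O(1+|\dot x|),\tag{10}$$
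where $a_\ell=\nabla G_\ell$ and $Q$ denotes the full Hessian of $f_s+\sum y_\ell G_\ell$.

We claim that, for $P',P''$ close to $P$, this system is nonsingular and its solution obeys a uniform bound
$$|\dot x|+\Big|\frac d{ds}\int\psi\,d\mu(s)\Big|\le\kappa_0\tag{11}$$
for all test functions $\psi$ in the definition of $\|\cdot\|_*$.

If not, take a sequence of counterexamples converging to $P$, and use the trees of Step 1 to write
$$\sum_\ell\dot y_\ell\delta_{t_\ell}=\sum_t\alpha_t\delta_{t_{\rm root}}+\sum_d\beta_d\frac{\delta_{t_\ell}-\delta_{t_{\ell'}}}{\rho_d}.$$
Replace the middle equations of (10) by the same combinations. Their right sides remain bounded, because $e_g$ is Lipschitz in $t$ and $|t_\ell-t_{\ell'}|=O(\rho_d)$. By (7), the matrix of the resulting system for $(\dot x,\alpha,\beta)$ converges to
$$\begin{pmatrix}Q_\pi&V\\V^T&0\end{pmatrix},$$
where the columns of $V$ are the vectors of a pattern $\pi$. This matrix is nonsingular by (R). So $\dot x$, $\alpha$, $\beta$ and $\dot t_\ell$ are bounded. Then so is $\sum\dot y_\ell\psi(t_\ell)+\sum y_\ell\nabla\psi(t_\ell)^T\dot t_\ell$. This proves (11).

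Let $\theta(s)$ be a coordinate of $x(s)$, or $\int\psi\,d\mu(s)$. On the set $E$ of parameters of one type, $\theta$ is locally the restriction of a $C^1$ function. At the points of $E$, the derivative of this function is at most $\kappa_0\|P''-P'\|_1$ in absolute value. Hence $\theta(E)$ has outer measure at most $\kappa_0\|P''-P'\|_1$.

Since $\theta$ is continuous, the sets $\theta(E)$ cover the interval between $\theta(0)$ and $\theta(1)$. The number of types is bounded, so (2) follows. Theorem 1 is proved. □

## 5. Generic independence of the edges

For a polyhedral cone $K$ and a symmetric matrix $D$, put
$$R(K)=\{r\in\operatorname{span}K:\ Dr\perp\operatorname{lin}K\}.$$

**Theorem 2**
*For every polyhedral cone $K\subset\mathbb R^p$ there is a closed, nowhere dense, semialgebraic set $\mathcal N_K$ of symmetric matrices with the following property. If $D\notin\mathcal N_K$ is copositive on $K$, then the edges of every splitting of $(K,D)$ are linearly independent and belong to $R(K)$.*

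*Proof.* Consider one step in a leaf $K'$. Every minimizer satisfies $Dz_i-u\perp\operatorname{lin}K'$, so the new edges lie in $R(K')$. The spaces $R_i=R(K'(z_i))$ lie in $R(K')$ as well. By induction on the steps, it suffices to prove that for generic $D$
$$\sum_{i\ge1}\alpha_i(z_i-z_0)+\sum_{i\ge0}r_i=0,\quad r_i\in R_i\quad\Longrightarrow\quad\text{all }\alpha_i=0\text{ and all }r_i=0.\tag{12}$$
We may assume $m\le p+1$, because (12) excludes $m=p+1$ and hence all larger $m$.

Put $L_i=\operatorname{lin}K'(z_i)$ and $E_i=\operatorname{span}K'(z_i)$. There are finitely many possible lists of such subspaces. For each list, consider the semialgebraic set of all $(D,u,\beta,z_0,\dots,z_m)$ with
$$z_i\in L_i,\qquad Dz_i-u\perp E_i,\qquad q_u(z_i)+\beta=0\qquad(i=0,\dots,m).$$
Partition it into finitely many smooth semialgebraic manifolds. Let $\mathcal N_K$ be the closure of the set of critical values of the projections of all these manifolds to the variable $D$. By the semialgebraic Sard theorem [1], it has smaller dimension than the space of symmetric matrices.

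Let $D\notin\mathcal N_K$. Every symmetric matrix $\dot D$ lifts to a tangent vector $(\dot D,\dot u,\dot\beta,\dot z_i)$ with $\dot z_i\in L_i$. Put $\varphi(z)=\frac12\dot D[z]-\dot u^Tz+\dot\beta$. Differentiating the equations gives
$$\varphi(z_i)=0,\qquad\nabla\varphi(z_i)+D\dot z_i\perp E_i .$$
In particular, $\nabla\varphi(z_i)\perp R_i$.

Take a relation as in (12), and put $\alpha_0=-\sum_{i\ge1}\alpha_i$. The functional
$$\psi\mapsto\sum_i\big(\alpha_i\psi(z_i)+\nabla\psi(z_i)^Tr_i\big)\tag{13}$$
vanishes on affine functions. It also vanishes on each $\varphi$ above, and $\dot D$ is arbitrary. So, for every relation, (13) vanishes on all polynomials of degree at most two.

First, the points $z_i$ are affinely independent. Otherwise, take a minimal affine dependence, with all $r_i=0$, and two points $z_i,z_j$ which occur in it. One affine function vanishes at its remaining points but not at $z_i$. Another vanishes at $z_j$ but not at $z_i$. Their product in (13) gives $\alpha_i=0$, a contradiction.

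Let $\lambda_i$ be affine functions with $\lambda_i(z_j)=\delta_{ij}$, and let $W=\operatorname{span}\{z_j-z_0\}$. Fix a relation and an index $i$. Testing (13) with $\lambda_i\psi$, where $\psi$ is affine and vanishes at all $z_j$, gives $r_i\in W$. Hence there is another relation in which this $r_i$ is the only nonzero term from the spaces $R_j$. Testing that relation with $\lambda_i\lambda_j$, $j\ne i$, gives $\nabla\lambda_j^Tr_i=0$. Since $r_i\in W$, we get $r_i=0$. So all $r_i$ vanish, and then so do all $\alpha_i$. □

For generic Hessians we obtain a test which needs only linear algebra.

**Corollary 1**
*Let 1)–3) hold, let $T_a(0)$ be finite, and let $D_t\notin\mathcal N_{K_t}$ for all active $t$. Suppose that the map*
$$(\alpha_t,r_t)_t\mapsto\sum_t(\alpha_ta_t+A_tr_t),\qquad\alpha_t\in\mathbb R,\ r_t\in R(K_t),$$
*is injective, and let $S^\infty$ be the orthogonal complement of its range. If $Q_\mu$ is nonsingular on $S_\mu$ and has the same index on $S^\infty$ as on $S_\mu$, then $0$ is strongly regular.*

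*Proof.* By Theorem 2, the vectors of every pattern are independent, and $S^\infty\subset S_\pi\subset S_\mu$. By (3), $\operatorname{span}K_t$ is the $D_t$-orthogonal direct sum of $\operatorname{lin}K_t$ and $R(K_t)$. It follows that $Q_\pi=Q_\mu$ on $S^\infty$. Also $Q_\pi\ge Q_\mu$ on $S_\pi$.

Let $\iota$ be the index of $Q_\mu$. Then $Q_\pi$ is negative definite on some subspace of dimension $\iota$, and it is nonpositive on no subspace of larger dimension. So (R) holds. □

## 6. Differential properties of strongly regular points

Let $P_s=(f_s,g_s)$ be jointly $C^2$ in $(x,t,s)$, with $P_0=P$. Suppose that $0$ is strongly regular. Let $t_j$, $j\in J$, be its active indices and $\mu_j$ their weights. We write $a_j,A_j,\dots$ for $a_{t_j},A_{t_j},\dots$. At $s=0$, $x=0$, $t=t_j$, put
$$\gamma_j=\partial_sg_s,\qquad c_j=\partial_s\nabla_\tau g_s,\qquad b=\partial_s\Big(\nabla f_s+\sum_j\mu_j\nabla_xg_s(\cdot,t_j)\Big).$$
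Consider the problem
$$\min_h\ \tfrac12H_\mu[h]+b^Th-\sum_j\mu_j\min_{z\in K_j}\Big(\tfrac12D_j[z]-(c_j+A_j^Th)^Tz\Big)\tag{14}$$
$$\text{s.t.}\quad a_j^Th+\gamma_j=0\ \text{ if }\mu_j>0,\qquad a_j^Th+\gamma_j\le0\ \text{ if }\mu_j=0 .$$
It has the form of problem (1) of [9] with a one-point set $Y$, except that $H_\mu$ may be indefinite.

Let $Z_j(h)$ be the set of inner minimizers. It is nonempty and compact by (3). A feasible $h$ is *stationary* for (14) if
$$H_\mu h+b+\sum_j\mu_jA_j\bar z_j+\sum_j\eta_ja_j=0\tag{15}$$
for some $\bar z_j\in\operatorname{conv}Z_j(h)$ and numbers $\eta_j$, where $\eta_j\ge0$ and $\eta_j(a_j^Th+\gamma_j)=0$ whenever $\mu_j=0$.

**Theorem 3**
*Let 1)–3) and (R) hold. Then (14) has exactly one stationary point $h$, and the stationary point of $P_s$ satisfies $x(s)=sh+o(s)$ as $s\downarrow0$.*

*Proof.* By (2), $x(s)=O(s)$, and the mass of $\mu(s)$ near $t_j$ is $\mu_j+O(s)$. By (3), $g(0,\cdot)$ decreases at least quadratically on $T$ near $t_j$. So, for $x=O(s)$ and $\tau\in C_{t_j}$ near $0$,
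$$g_s(x,\tau)-g_s(x,0)\le-\mathrm{const}\cdot|\tau|^2+O(s)|\tau|.\tag{16}$$
In particular, the active indices are of order $O(s)$.

Take a sequence $s\downarrow0$ along which $x(s)/s\to h$, and put $u_j=c_j+A_j^Th$. Uniformly for bounded $z$,
$$s^{-2}\big(g_s(x(s),sz)-g_s(x(s),0)\big)=-w_j^Tz/s-q_{u_j}(z)+o(1).$$
Hence the active indices, divided by $s$, accumulate only in $Z_j(h)$. The maximum of $g_s(x(s),\cdot)$ near $t_j$ equals $s(a_j^Th+\gamma_j)+o(s)$. Expanding the multiplier rule to first order, we find that $h$ is stationary for (14).

Conversely, let $h$ be any stationary point of (14). We construct $\tilde P_s\to P$ for which $sh$ is stationary and $\|\tilde P_s-P_s\|_1=o(s)$.

Fix a large $M$. Use a cutoff supported in $|\tau|\le Ms$ and equal to $1$ on $|\tau|\le Ms/2$ to replace
$$g_s(sh,\tau)-g_s(sh,0)\qquad\text{by}\qquad-w_j^T\tau-\tfrac12D_j[\tau]+su_j^T\tau .$$
The added function depends only on $\tau$. Its $C^1$ norm is $o(s)$ and its $C^2$ norm is $o(1)$.

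By (16) and inequality (17) of the Appendix, the points of $sZ_j(h)$ now maximize the constraint function near $t_j$. The maximal value is $s(a_j^Th+\gamma_j)+O(s^2)$. If $a_j^Th+\gamma_j=0$, remove the term $O(s^2)$ by means of a fixed cutoff.

Distribute the mass $\mu_j+s\eta_j$ on $sZ_j(h)$ with barycenter $s\bar z_j$. By (15), the multiplier rule holds at $sh$ up to $o(s)$, and a linear term in the cost removes this error. Now (2) gives $x(s)-sh=o(s)$. In particular, $h$ is unique. □

## 7. Examples

**Example 1.** Let $T=[0,1]^2$, $\beta>-1$, and
$$f=x_1^2-x_2^2+x_3,\qquad g=x_1(t_1-t_2)-\tfrac12(t_1^2+t_2^2)-\beta t_1t_2-x_3 .$$
At $x=0$ the only active index is $t=0$, with weight $1$, and
$$K=\mathbb R^2_+,\qquad D=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad a=-e_3,\qquad A\tau=(\tau_1-\tau_2)e_1 .$$
The points $(0,x_2,0)$ are feasible, so $0$ is not a local minimizer. Condition (M) fails at $h=e_2$.

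*Case $\beta<1$.* The reduction ansatz holds, and there are no edges. Each form is $(2+\theta)h_1^2-2h_2^2$ on $\{h_3=0\}$, with $\theta\ge0$. So (R) holds.

*Case $\beta=1$.* The minimizers of $q_{(1,1)}$ fill a segment. So (R) fails, and $0$ is not strongly stable.

*Case $\beta>1$.* The reduction ansatz fails, and all minimizers of $q_u$ lie on the axes. There are two of them exactly when $u_1=u_2>0$. The new leaves are then the two coordinate lines, which cannot split further. The edge $d$ is a multiple of $(1,-1)$, so $Ad$ is a nonzero multiple of $e_1$. A pattern with this edge has the form $-2h_2^2$ on $\{h_1=h_3=0\}$, and the other patterns are as in the first case.

Thus (R) holds with index $1$. The point $0$ is a strongly regular saddle point at which the reduction ansatz fails.

The last case also explains the choice of norm in (2). Add $s(t_1+t_2)$ to $g$ and $\sigma x_1$ to $f$, with $|\sigma|<s$ small. The stationary point is $(0,0,s^2/2)$, with multiplier
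$$\tfrac12(1-\sigma/s)\,\delta_{(s,0)}+\tfrac12(1+\sigma/s)\,\delta_{(0,s)} .$$
The two weights have no limit as $(s,\sigma)\to0$, although the measure is Lipschitz.

**Example 2.** Let $K=\mathbb R^4_+$, and let $D$ be block diagonal with two copies of the matrix above, $\beta>1$. This matrix is strictly copositive, and all its principal submatrices are nonsingular. For $u=(1,1,1,1)$ the minimizers of $q_u$ are
$$e_1+e_3,\quad e_1+e_4,\quad e_2+e_3,\quad e_2+e_4 .$$
They form a parallelogram, so the edges are dependent. By Theorem 1, a stationary point with such an active index is never strongly regular. This remains true if the index is the only active one and the problem is strongly convex. Hence the exceptional set in Theorem 2 cannot be described by singular principal submatrices alone.

## 8. Conclusion

Under assumptions 1)–3), strong regularity in SIP is equivalent to linear independence and constancy of the Morse index over all splittings of the active indices. Strong stability holds exactly in this case or under the positive definiteness condition (M). The splittings are generated by the copositive quadratic programs of [9], and the same programs give the derivative of a strongly regular point.

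We have not treated upper level equality constraints or index sets depending on $x$. The complexity of verifying (R) is also left open.

## Appendix

*Proof of Proposition 1.* We begin with an inequality. Let $C$ be a polyhedral cone, $w\in C^*$, and $K=C\cap w^\perp$. Suppose that $q_u$ has a minimum $q^*$ on $K$. The function $\frac12D[\tau]-su^T\tau-s^2q^*$ is nonnegative on $K$, and its Lipschitz constant on the ball $|\tau|\le\sigma$ is $O(\sigma+s)$. By Hoffman's bound, $\operatorname{dist}(\tau,K)\le\mathrm{const}\cdot w^T\tau$ on $C$. Hence, for small $\sigma$ and $s$,
$$w^T\tau+\tfrac12D[\tau]-su^T\tau-s^2q^*\ge0\qquad\forall\tau\in C,\ |\tau|\le\sigma .\tag{17}$$

Near each $(0,t)$, $t\in J$, replace $g$ by its second order Taylor polynomial, using a cutoff of small radius. This change is small in $C^2$. By (17) with $u=0$, the point $0$ remains feasible.

We now follow the steps of the splittings and maintain the following property. Each current leaf is the critical cone of an active index, near which the constraint function is quadratic with the original Hessian.

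Consider a step with data $K',u,z_0,\dots,z_m$. Center the coordinates at the corresponding index, and let $C$, $w$, $a$ be its tangent cone and gradients. Fix a cutoff $\chi(\tau)$ with values in $[0,1]$, small support, and $\chi=1$ near $0$. Add to the constraint function
$$\chi(\tau)\big(su^T\tau+s^2q^*-s\,x^TAz_0\big).$$
Its $C^2$ norm is $O(s)$. At $x=0$ the new function is a convex combination of the old one and minus the left side of (17). So $0$ remains feasible, and the points $sz_i$ are active for small $s$.

The critical cone at $sz_i$ is $T_C(z_i)\cap\big(w+s(Dz_i-u)\big)^\perp$. Checking finitely many generators of $T_C(z_i)$ shows that it equals $K'(z_i)$ for small $s$. The gradient in $x$ at $sz_i$ is $a+sA(z_i-z_0)$. This preserves the stated property and gives (ii) by induction.

After the last step, subtract $\eta\psi(t)$. Here $\psi\in C^2$ is nonnegative on $T$, vanishes there only at the indices $t_\ell$, and equals $\bar w_\ell^T\tau+\frac12|\tau|^2$ near $t_\ell$. The vector $\bar w_\ell$ is chosen in the relative interior of the dual of the tangent cone at $t_\ell$. This gives (i).

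The active gradients are arbitrarily close to the corresponding $a_t$. So a small linear term in $f$ gives (iii). □

*Proof of Proposition 2.* Write $C_t=\{\tau:b_i^T\tau\ge0,\ i\in I_0\}$ and $D=D_t$. For $N\subset I\subset I_0$ put
$$E(N)=\{\tau:b_i^T\tau=0,\ i\in N\},\qquad K(I,N)=\{\tau\in E(N):b_i^T\tau\ge0,\ i\in I\}.$$
These cones play the role of the critical faces in [4]. The functions $\varphi^k=-g^k(x^k,\cdot)$ are nonnegative on $C_t$ near $0$, vanish at the points $\tau_\ell^k$, and converge in $C^2$.

We pass to subsequences finitely many times without further mention. In particular, each $\tau_\ell^k$ stays in the relative interior of one face $F_\ell$.

For a nonempty $G\subset\{1,\dots,m\}$, let $\rho^k$ be the diameter of $\{\tau_\ell^k:\ell\in G\}$. Put
$$N_G=\{i:b_i^T\tau^k_\ell=0\ \ \forall\ell\in G\},\qquad I_G=\{i:b_i^T\tau_\ell^k=O(\rho^k)\ \ \forall\ell\in G\},\qquad K_G=K(I_G,N_G).$$
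For $G=\{\ell\}$ we have $\rho^k=0$ and $K_G=\operatorname{span}F_\ell$.

Let $o^k$ be the projection of one point $\tau^k_\ell$, $\ell\in G$, onto $E(I_G)$. Then $|o^k-\tau_\ell^k|=O(\rho^k)$ for all $\ell\in G$. For $i\notin I_G$, the number $b_i^To^k$ is positive for large $k$, and $\rho^k/b_i^To^k\to0$.

*(a) For $\ell\in G$, the restriction of $\nabla\varphi^k(\tau^k_\ell)$ to $E(N_G)$ is $O(\rho^k)$.*

This gradient lies in $C_t^*$ and is orthogonal to $F_\ell$. The gradients at the points of $G$ differ by $O(\rho^k)$. Choose a point in the relative interior of each $F_{\ell'}$, $\ell'\in G$, and let $e$ be their sum. Then $\nabla\varphi^k(\tau^k_\ell)^Te=O(\rho^k)$. Since $e\pm v\in C_t$ for all small $v\in E(N_G)$, the claim follows.

*(b) The matrix $D$ is copositive on $K_G$. If $|G|\ge2$, the points $z_\ell=\lim(\tau^k_\ell-o^k)/\rho^k$, $\ell\in G$, are global minimizers of one function $q_u$ on $K_G$.*

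For $|G|=1$ this is the second order necessary condition on $F_\ell$, taken in the limit. For $|G|\ge2$, claim (a) shows that the functions $z\mapsto\varphi^k(o^k+\rho^kz)/(\rho^k)^2$ converge on $E(N_G)$, with their gradients, to $q_u+\mathrm{const}$ for some $u$. Every $z\in K_G$ satisfies $o^k+\rho^kz\in C_t$ for large $k$. So the limit is nonnegative on $K_G$, and it vanishes at the points $z_\ell$. Boundedness from below on a cone implies copositivity.

*(c) Let a leaf have the form $K'=K(I,N)\cap v^\perp$, where $v\in K(I,N)^*$, $N\subset N_G$, $I_G\subset I$ and $v\perp E(N_G)$. Then two steps without edges replace $K'$ by $K_G$.*

The cone $K_1=K(I,N_G)$ is a face of $K'$. Choose $-u\in K'^*$ exposing this face, and take $z_0=0$. This step replaces $K'$ by $K_1$.

Next, take $z_0=o^k$ for one large $k$, and $u=Dz_0$. Then $z_0\in K_1$ and $T_{K_1}(z_0)=K_G$. By (b),
$$q_u(z)-q_u(z_0)=\tfrac12D[z-z_0]\ge0\qquad\forall z\in K_1 .$$
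This step replaces $K_1$ by $K_G$.

We now build the splitting. By (a), claim (c) applies to $K_t=K(I_0,\emptyset)\cap w_t^\perp$ and $G=\{1,\dots,m\}$.

Suppose that a leaf $K_G$ with $|G|\ge2$ has been reached. The points $z_\ell$ in (b) have diameter $1$. Make a step with their distinct values, and partition $G$ according to these values. Let $G'$ be the class with value $z$. Its diameter is $o(\rho^k)$, and its leaf is
$$K(I,N_G)\cap(Dz-u)^\perp,\qquad I=\{i\in I_G:b_i^Tz=0\}.$$
We have $N_G\subset N_{G'}$ and $I_{G'}\subset I$. On $E(N_G)$, the vector $Dz-u$ acts as the limit of $\nabla\varphi^k(\tau_\ell^k)/\rho^k$, $\ell\in G'$. By (a) for $G'$, this limit vanishes on $E(N_{G'})$. So (c) applies, and we reach $K_{G'}$.

The process ends with singletons, which gives (i). At each branching, choose one representative from each class. The new edges are limits of differences of these representatives divided by $\rho^k$. The corresponding pairs join the spanning trees of the classes into a spanning tree of $G$. This gives (ii). □
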